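# How fast can proximal coordinate descent reach a coordinate-wise minimizer of a nonseparable convex problem?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the sum of a smooth convex function and a nonseparable convex function whose proximal map is available only along blocks of coordinates. Chorobura, Glineur and Necoara asked whether convergence to a coordinate-wise minimizer can be accelerated in this setting. We determine the optimal dimension-free rate, measured by the coordinate-wise gap or by the squared proximal residual. For Lipschitz regularizers, $N$ blocks and $K$ steps, it is $\Theta((N/K)^{3/2})$, whereas plain proximal coordinate descent has rate $N/K$. A new random coordinate method attains this rate, and no randomized method improves on it. If the regularizer has $\nu$-Hölder subgradients, the rate $\mathcal O(1/K^2)$ is attainable if and only if $\nu\ge1/3$. Without a regularity bound on the regularizer, the plain method is optimal. The lower bounds embed a hard Brouwer fixed point problem in a convex function.**

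## I. INTRODUCTION

We study the convex problem

$$F^*=\min_{x\in\mathbb R^n}F(x):=f(x)+\psi(x),\tag{1}$$

where the variable is split into $N$ blocks, $f$ is smooth, and $\psi$ may be nonsmooth and nonseparable. For total variation, overlapping group norms or $\|Ax\|^p$, a proximal step along one block can be much cheaper than a full proximal step. The fixed points of the block steps are the *coordinate-wise minimizers*: the points that cannot be improved by changing a single block. We ask how many block steps are needed to find such a point approximately.

*State of the art.* For separable $\psi$, random proximal coordinate descent has rate $\mathcal O(1/K)$ in function values [19], and APPROX has rate $\mathcal O(1/K^2)$ [9]. For nonseparable $\psi$, the accelerated methods of [1], [7], [10] use a full proximal map or an explicit smoothing. In particular, the rate $K^{-3/2}$ of [1], improved to $K^{-2}$ in [7], concerns function values for quadratic $f$ and needs the full proximal map. The analyses of block proximal steps in [6], [16], and the Hölder analysis in [13], assume differentiability. Block subgradient methods give $\mathcal O(K^{-1/2})$ in function values [8].

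Chorobura, Glineur and Necoara [5] run APPROX with block proximal steps on a general $\psi$. Their estimate contains a nonseparability term that accumulates along the iterates. They conjecture that this term is bounded, so that function values approach the value at a coordinate-wise minimizer at rate $\mathcal O(1/K^2)$. To our knowledge, the best unconditional bound on coordinate-wise stationarity with this oracle has remained the $\mathcal O(1/K)$ descent estimate (6) below, which does not use joint convexity.

*Contributions.* We answer the question in the title of [5] in the dimension-free worst-case sense.

(i) We give a random coordinate method that reduces the coordinate-wise gap and the squared proximal residual at rate $(N/K)^{3/2}$. This holds for every Lipschitz $\psi$, and for every finite $\psi$ if the solution set is bounded. The rate becomes $(N/K)^{3(1+\nu)/2}$ for $\nu$-Hölder subgradients, without knowledge of $\nu$. Expected function values converge to the global optimum (Theorem 1).

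(ii) We prove matching lower bounds for all randomized methods, with arbitrary query points and proximal parameters. They hold for both measures when $\nu<1/3$, and for every $\nu$ in the case of exact block minimization (Theorem 2). Hence $\nu=1/3$ is the threshold for the rate $1/K^2$.

(iii) We show that no guarantee depending only on the smoothness of $f$, the initial distance and the initial function gap can improve on $N/K$.

The method combines linear coupling [2] with a version of the step-size balance equation of [20]. Its function-value exponents are those of universal methods [18]. Retaining part of the descent in an accelerated potential is an idea from [15], and it also produces an exponent $2/3$ for ball oracles [4]. The lower bound uses chains of hidden directions [17], [21], a path-following Brouwer map in the style of [11], [12], and an imitation game [14]. Smooth Brouwer maps were recently used for nonconvex min-max lower bounds [3]. The new step here is to make two blocks of a single *convex* function play such a game.

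## II. PRELIMINARIES

Let $[U_1,\dots,U_N]$ be the partition of the identity matrix that defines the blocks, and write $x^{(i)}=U_i^\top x$. Norms are Euclidean, and $(t)_+=\max\{t,0\}$.

*Assumptions 1:*

A.1. The function $f$ is convex and differentiable, and for all $x,i,d$,

$$f(x+U_id)\le f(x)+\langle U_i^\top\nabla f(x),d\rangle+\tfrac L2\|d\|^2.\tag{2}$$

A.2. The function $\psi:\mathbb R^n\to\mathbb R$ is convex. We fix a selection $\psi'(x)\in\partial\psi(x)$ and put $F'=\nabla f+\psi'$.

A.3. Some minimizer $x^*$ satisfies $\|x_0-x^*\|\le R$, where $R>0$ is known.

A.4. For some $\nu\in[0,1]$ and all $x,i,d$,

$$\psi(x+U_id)\le\psi(x)+\langle U_i^\top\psi'(x),d\rangle+\tfrac{H_i}{1+\nu}\|d\|^{1+\nu}.\tag{3}$$

Here $\|(H_1,\dots,H_N)\|_q\le H$ with $q=2/(1-\nu)\in[2,\infty]$.

Unequal block constants of $f$ can be made equal by rescaling the blocks. If $\psi$ is $H_i/2$-Lipschitz along block $i$, then (3) holds with $\nu=0$.

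*Definition 1:* Let $d_i(x)$ be the minimizer, and $-\delta_i(x)$ the minimum value, of

$$d\mapsto\langle U_i^\top\nabla f(x),d\rangle+\tfrac L2\|d\|^2+\psi(x+U_id)-\psi(x).\tag{4}$$

The *coordinate-wise gap* and the *squared proximal residual* are

$$\mathcal G(x)=\sum_{i=1}^N\delta_i(x),\qquad \mathcal R(x)=\frac L2\sum_{i=1}^N\|d_i(x)\|^2.$$

We also allow $f=0$ and $L=0$, which is exact block minimization, provided the minima are attained. In that case we take minimizers of least norm.

Strong convexity of (4) gives $\mathcal R\le\mathcal G$. The gap vanishes exactly at coordinate-wise minimizers, and so does the residual when $L>0$. For $\psi=0$, both equal $\|\nabla f\|^2/(2L)$. By (2),

$$F(x+U_id_i(x))\le F(x)-\delta_i(x).\tag{5}$$

Thus the plain method $x_{k+1}=x_k+U_id_i(x_k)$, with uniformly random $i$, satisfies

$$\frac1K\sum_{k=0}^{K-1}\mathbb E[\mathcal G(x_k)]\le\frac NK\,(F(x_0)-F^*).\tag{6}$$

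An *oracle call* is a tuple $(x,i,p,\lambda)$ with $\lambda>0$, or with $\lambda=0$ and $p=0$. It returns

$$d=\arg\min_{d'}\ \langle p,d'\rangle+\tfrac\lambda2\|d'\|^2+\psi(x+U_id'),$$

together with $U_i^\top\nabla f(x)$, $U_i^\top\psi'(x)$, $\psi(x)$ and $\psi(x+U_id)$. Throughout, $h=N/K$.

## III. ALGORITHM CPCD

APPROX takes its proximal step in the auxiliary sequence $z_k$. Coupled proximal coordinate descent (CPCD) takes it in the main sequence and moves $z_k$ along a block of a subgradient. Let $A_k=k(k+1)/2$, and let $\Pi_Z$ be the projection onto the ball $Z=\{z:\|z-x_0\|\le R\}$.

**Algorithm 1 (CPCD).** Set $z_0=x_0$ and $\beta_0=0$. For $k=1,\dots,K$:

1. Set $y_k=(A_{k-1}x_{k-1}+kz_{k-1})/A_k$.
2. Draw $i=i_k$ uniformly from $\{1,\dots,N\}$.
3. Set $x_k=y_k+U_id_i(y_k)$ and $g_k=Nk\,U_iU_i^\top F'(y_k)$.
4. Find $\beta_k\ge\beta_{k-1}$ such that
$$R^2(\beta_k-\beta_{k-1})=\Big(\frac{\|g_k\|^2}{2\beta_k}-\frac{A_k}2\delta_i(y_k)\Big)_+.\tag{7}$$
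5. Set $z_k=\Pi_Z(z_{k-1}-g_k/\beta_k)$.

Return $x_K$ and $\hat y$, where $\hat y=y_k$ with probability proportional to $A_k$.

If $g_k=0$, we keep $\beta_k=\beta_{k-1}$ and read $0/0$ as $0$. Otherwise (7) has a unique positive solution, found by solving at most one quadratic equation.

As in [9], full vector updates can be avoided. Take $x_0=0$ and store $z_k=a_k\tilde z_k$ and $A_kx_k=\tilde x_k+b_k\tilde z_k$, where $a_k$ is a scalar and $b_k=b_{k-1}+ka_{k-1}$. The projection changes only $a_k$. Each iteration changes one block of $\tilde z_k$ and one block of $\tilde x_k$.

*Lemma 1:* Under A.1–A.3,

$$A_K\,\mathbb E[F(x_K)-F^*]+\frac1{2N}\sum_{k=1}^KA_k\,\mathbb E[\mathcal G(y_k)]\le3R^2\,\mathbb E[\beta_K].$$

*Proof:* Put $r_k=\|z_k-x^*\|\le2R$. Since the projection is nonexpansive,

$$\langle g_k,z_{k-1}-x^*\rangle\le\frac{\beta_k}2(r_{k-1}^2-r_k^2)+\frac{\|g_k\|^2}{2\beta_k}.$$

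Summation by parts and (7) give, on every sample path,

$$\sum_{k=1}^K\langle g_k,z_{k-1}-x^*\rangle\le3R^2\beta_K+\frac12\sum_{k=1}^KA_k\delta_{i_k}(y_k).\tag{8}$$

Given the past, $g_k$ has mean $kF'(y_k)$ and $\delta_{i_k}(y_k)$ has mean $\mathcal G(y_k)/N$. Step 1, convexity and (5) yield

$$\begin{aligned}k\langle F'(y_k),z_{k-1}-x^*\rangle&=k\langle F'(y_k),y_k-x^*\rangle+A_{k-1}\langle F'(y_k),y_k-x_{k-1}\rangle\\&\ge A_k\big(F(x_k)-F^*+\delta_{i_k}(y_k)\big)-A_{k-1}\big(F(x_{k-1})-F^*\big).\end{aligned}\tag{9}$$

Sum (9), take expectations and compare with (8). ∎

Define

$$G=\sup\{\|F'(y)\|:F(y)\le\max\nolimits_ZF\},$$

$$\mathcal E=\min\big\{GRh^{1/2},\ 16LR^2h^2+8HR^{1+\nu}h^{(1+3\nu)/2}\big\}.$$

If the solution set is bounded, then all sublevel sets are compact and $G<\infty$. When A.4 is not assumed, we take $H=\infty$.

*Lemma 2:* $R^2\,\mathbb E[\beta_K]\le K^2\mathcal E$.

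*Proof:* We have $F(x_k)\le F(y_k)\le\max\{F(x_{k-1}),F(z_{k-1})\}$. By induction, $F(y_k)\le\max_ZF$, so $\mathbb E\|g_k\|^2\le NK^2G^2$. By (7),

$$\beta_k^2-\beta_{k-1}^2\le2\beta_k(\beta_k-\beta_{k-1})\le\|g_k\|^2/R^2.$$

Summation and Jensen's inequality give the first bound.

For the second, let $\bar\beta=16N^2L$ and consider an iteration with $\beta_k>\bar\beta$. Put $i=i_k$, $p=U_i^\top F'(y_k)$, $\tau=8N^2/\beta_k$ and $s=\tau\|p\|$. Then $L\tau\le1/2$. Inserting $d=-\tau p$ in (4) and using (3) gives

$$\delta_i(y_k)\ge\frac{3s^2}{4\tau}-\frac{H_is^{1+\nu}}{1+\nu}.$$

Also $\|g_k\|^2/(2\beta_k)\le A_ks^2/(8\tau)$. Hence

$$R^2(\beta_k-\beta_{k-1})\le\frac{A_k}2\Big(\frac{H_is^{1+\nu}}{1+\nu}-\frac{s^2}{2\tau}\Big)_+.$$

If $\nu=1$, the right side vanishes when $\beta_k>\bar\beta+8N^2H$. So $\beta_k$ never exceeds this value, which proves the claim.

If $\nu<1$, the bracket is maximal at $s^{1-\nu}=H_i\tau$ and is at most $H_i^q\tau^{q-1}/q$. Multiplying by $q\beta_k^{q-1}/R^2$, we obtain

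$$(\beta_k-\bar\beta)_+^q-(\beta_{k-1}-\bar\beta)_+^q\le\frac{A_k}{2R^2}(8N^2)^{q-1}H_{i_k}^q.$$

This also holds when $\beta_k\le\bar\beta$. Since $\sum_kA_k\le K^3$ and $\mathbb E[H_{i_k}^q]\le H^q/N$,

$$\mathbb E[(\beta_K-\bar\beta)_+^q]\le\frac{(8N^2H)^q}{R^2h^3}.$$

Jensen's inequality completes the proof. ∎

***Theorem 1:*** Under A.1–A.3, for every $K\ge1$, Algorithm 1 satisfies

$$\mathbb E[\mathcal R(\hat y)]\le\mathbb E[\mathcal G(\hat y)]\le36\,h\,\mathcal E,\qquad\mathbb E[F(x_K)-F^*]\le6\,\mathcal E.$$

In particular, $\mathbb E[\mathcal G(\hat y)]\le36\,GR\,(N/K)^{3/2}$. Under A.4,

$$\mathbb E[\mathcal G(\hat y)]\le576\,LR^2\Big(\frac NK\Big)^3+288\,HR^{1+\nu}\Big(\frac NK\Big)^{3(1+\nu)/2}.$$

*Proof:* Combine Lemmas 1 and 2 with $A_K\ge K^2/2$ and $\sum_kA_k\ge K^3/6$. ∎

The setting of [5] provides block proximal maps but no subgradients of $\psi$. For Lipschitz $\psi$, this does not change the number of calls.

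*Proposition 1:* Let $\psi$ be $H_i/2$-Lipschitz along block $i$ for each $i$, and fix $K$. In Step 3, $U_i^\top\psi'(y_k)$ can be replaced by the result of one block proximal step. The bounds of Theorem 1 in terms of $H$, with $\nu=0$, then hold up to an arbitrarily small additive error.

*Proof:* The function $\psi$ is $H$-Lipschitz. Draw $\tilde y$ uniformly from $y_k+[-\sigma,\sigma]^n$, independently of $i_k$. Almost surely $\nabla\psi(\tilde y)$ exists. Define $s^{(i)}=-\lambda d$, where $d$ answers the call $(\tilde y,i,0,\lambda)$, and use $s$ in place of $\psi'(y_k)$. Only block $i_k$ is computed.

The vector $s^{(i)}$ is a block subgradient at $\tilde y+U_id$, so $\|s^{(i)}\|\le H_i/2$. Therefore (3) holds at $y_k$ with $s$, and the second bound in Lemma 2 is unchanged.

For a coordinate vector $e$ and $t>0$, the subgradient inequalities in directions $\pm te$ and the bound $\|d\|\le H/\lambda$ give

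$$|\langle s-\nabla\psi(\tilde y),e\rangle|\le\frac{\psi(\tilde y+te)+\psi(\tilde y-te)-2\psi(\tilde y)}t+\frac{2H^2}{\lambda t}.$$

Integration along $e$ shows that the first term has mean at most $Ht/\sigma$. Moreover, $\nabla\psi(\tilde y)$ satisfies the subgradient inequality at $y_k$ up to $2H\sigma\sqrt n$. The expected error in (9) is thus at most

$$2A_kH\sigma\sqrt n+2Rkn\Big(\frac{Ht}\sigma+\frac{2H^2}{\lambda t}\Big).$$

Take $t=\sigma^2$, $\lambda=\sigma^{-3}$ and $\sigma$ small. ∎

## IV. LOWER BOUNDS

***Theorem 2:*** There is an absolute constant $c>0$ with the following property. Let $K\ge N\ge2$, $R>0$ and $L\ge0$. Consider any randomized method that makes at most $K$ oracle calls and returns a point $\hat x$.

(a) Let $\nu\in[0,1]$, $H>0$ and $\varepsilon=HR^{1+\nu}h^{3(1+\nu)/2}$. Suppose $LR^2h^2\le\varepsilon$. On some instance satisfying A.1–A.4, with probability at least $1/2$,

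$$\mathcal G(\hat x)\ge c\,\varepsilon,\qquad F(\hat x)-F^*\ge c\,\varepsilon/h.$$

If $\varepsilon\le LR^2$, then also $\mathcal R(\hat x)\ge c\,\varepsilon$ on this event. For $\nu=0$, the function $F$ is $H$-Lipschitz.

(b) Let $0<\Delta h\le LR^2$. On some instance satisfying A.1–A.3 and $F(x_0)-F^*\le\Delta$, we have $\mathcal R(\hat x)\ge c\,\Delta h$ with probability at least $1/2$.

The instances have $f=0$, $x_0=0$, differentiable $\psi$, and dimension polynomial in $K$.

Subsections A and B build a hard function of two blocks, and Subsection C proves the theorem. An *absolute* constant is independent of all parameters and dimensions. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0.1]$ and $1$ on $[0.4,\infty)$.

### A. A map with distant fixed points

*Lemma 3:* For each $T\ge3$ there is a smooth map $\Phi:\mathbb R^T\to\mathbb R^T$ with $\|\Phi\|\le1$, whose first two derivatives are bounded by an absolute constant, such that:

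(i) $\Phi(a)$ has at most three nonzero entries;

(ii) if $a_j=0$ for all $j>t$, where $t\ge0$, then $\Phi_j(a)=0$ for all $j>t+2$;

(iii) if $a_T=0$, then $\|\Phi(a)-a\|\ge0.01$.

*Proof:* Let $\Gamma$ be the polygonal path through the basis vectors $e_1,\dots,e_T$. Parametrize it smoothly by

$$\gamma(j+\tau)=(1-\chi(\tau))e_j+\chi(\tau)e_{j+1},\qquad\tau\in[0,1],$$

and extend $\gamma$ by constants outside $[1,T]$. Divide each edge into 100 equal parts, let $\Gamma_0$ be the set of their endpoints, and put $r(a)=\operatorname{dist}(a,\Gamma_0)$. Then $r\le0.01$ on $\Gamma$.

For $m=1,2$, define

$$\zeta_m(a)=1-\prod_{p\in\Gamma_0}\chi_m(\|a-p\|),$$

where $\chi_1$ and $\chi_2$ are smooth steps from $0$ to $1$ that rise on $[0.02,0.03]$ and $[0.03,0.04]$, respectively. Nonadjacent edges are at distance at least $1$. So locally only a bounded number of factors differ from $1$, and the first two derivatives of $\zeta_m$ have absolute bounds.

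If $r(a)<0.05$, some entry $a_k$ exceeds $0.45$. All entries except $a_k$ and one of its neighbours are smaller than $0.05$. On this set, the function

$$s(a)=\frac{\sum_jj\,\chi(a_j)}{\sum_j\chi(a_j)}$$

therefore satisfies $|s(a)-k|\le1$, and its first two derivatives have absolute bounds. Put

$$\Phi=(1-\zeta_2)\,e_1+\zeta_2\,\gamma(s-2+4\zeta_1),$$

with $\Phi=e_1$ where $r\ge0.04$. The bounds on $\Phi$ and its derivatives, and property (i), follow. Property (ii) holds because $s(a)\le t$ wherever $s$ is defined.

For (iii), there are three cases.

- If $r(a)\le0.02$, then $\Phi=\gamma(s+2)$. Since $k<T$ and $s+2\ge k+1$, we have $\Phi_k=0$.
- If $0.03<r(a)<0.04$ and $k\ge2$, then $\Phi$ is a combination of $e_1$ and $\gamma(s-2)$. Since $s-2\le k-1$, again $\Phi_k=0$.
- In all other cases, $\Phi(a)\in\Gamma$ and $r(a)>0.02$.

The distance $\|\Phi(a)-a\|$ is at least $0.45$ in the first two cases and at least $0.01$ in the third. ∎

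### B. A convex function of two blocks

For a finite list $a$ of numbers, define the smoothed maximum

$$\mu(a)=\max\Big\{\langle p,a\rangle+\tfrac12(1-\|p\|^2):\ p\ge0,\ \sum\nolimits_jp_j=1\Big\}.$$

It is convex and nondecreasing, commutes with adding a constant to all entries, and satisfies $\max a\le\mu(a)\le\max a+\frac12$. Its gradient is the projection of $a$ onto the simplex, so it is $1$-Lipschitz. We call the entries of the gradient *weights*. Entries of $a$ that are at most $\max a-1$ have zero weight and can be deleted without changing $\mu$.

Let $T\ge28$. A *frame* is an isometry $V:\mathbb R^T\to(\mathbb R^D)^T$ of the form $Va=(a_1v_1,\dots,a_Tv_T)$, with unit vectors $v_j$. *Truncating* it at $t$ means replacing $v_j$ by zero for $j>t$.

Block $b\in\{1,2\}$ consists of two variables $u_b,w_b\in(\mathbb R^D)^T$, with associated frames $V_b,W_b$. Write $b'=3-b$, $u=(u_1,u_2)$ and $w=(w_1,w_2)$.

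We first define a game in $w$. Let $\eta=10^{-4}$ and $J(a)_j=a_j\chi(|a_j|/(10\eta))$. The map $J$ sends entries of size at most $\eta$ to zero and preserves entries of size at least $4\eta$. Its first two derivatives have absolute bounds. Put

$$\Psi_1(w_2)=W_1\Phi(J(W_2^\top w_2)),\qquad\Psi_2(w_1)=W_2J(W_1^\top w_1),$$

$$q_b(w)=\tfrac12\|w_b-\Psi_b(w_{b'})\|^2+C_1\|w_{b'}\|^2.$$

The second derivative of $q_b$ in a direction $(p_1,p_2)$ is

$$\|p_b-\Psi_b'[p_{b'}]\|^2-\langle w_b-\Psi_b,\Psi_b''[p_{b'},p_{b'}]\rangle+2C_1\|p_{b'}\|^2.$$

For a large absolute $C_1$, the function $q_b$ is therefore convex on the ball $\|w\|\le10$. On this ball, $q_b$ and its first two derivatives have absolute bounds. Choose an absolute $C_2\ge6$ with $C_2\ge q_b+1$ on the ball, and set

$$\Omega(w)=C_2\big(\sqrt{1+\|w\|^2}-8\big),\qquad Q_b=\begin{cases}c_1\,\mu(q_b,\Omega),&\|w\|<10,\\ c_1\,\Omega,&\|w\|>9.\end{cases}$$

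The two formulas agree on the overlap. So $Q_b$ is locally convex, and hence convex. It is coercive and equals $c_1q_b$ for $\|w\|\le7$. For a small absolute $c_1>0$, the gradient of $Q_b$ is $1$-Lipschitz and

$$Q_b\ge0,\qquad Q_b(0)\le1,\qquad|Q_1-Q_2|\le1,\qquad\|\nabla Q_b\|\le1.\tag{10}$$

These properties use only $\|W_b\|\le1$, so they survive truncation.

*Lemma 4:* If $\|w\|\ge7$ or $|(W_2^\top w_2)_T|\le\eta$, then $\|\nabla_{w_b}Q_b(w)\|\ge c_1\eta$ for some $b$.

*Proof:* If $\|w\|>9$, the larger of the two components satisfies $\|\nabla_{w_b}\Omega\|\ge1$.

If $7\le\|w\|\le9$, take $b=1$ when $\|w_1\|\ge2$, and $b=2$ otherwise. Since $\|\Psi_1\|\le1$ and $\|\Psi_2\|\le\|w_1\|$, we have $\|w_b\|\ge\max\{2,\|\Psi_b\|+1\}$. Both $\nabla_{w_b}q_b$ and $\nabla_{w_b}\Omega$ then have a component of at least $1$ in the direction of $w_b$. So does their convex combination $\nabla_{w_b}Q_b/c_1$.

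Finally, suppose that $\|w\|<7$ and the claim fails. Then $\|w_b-\Psi_b\|<\eta$ for both $b$. Let $a=J(W_2^\top w_2)$ and $p=\Phi(a)$. Since $p$ has at most three nonzero entries, every $z$ satisfies

$$\|J(z)-p\|\le\|z-p\|+7\eta.$$

We obtain successively

$$\|W_1^\top w_1-p\|\le\eta,\quad\|J(W_1^\top w_1)-p\|\le8\eta,\quad\|W_2^\top w_2-p\|\le9\eta,\quad\|a-p\|\le16\eta.$$

As $a_T=0$, this contradicts Lemma 3(iii). ∎

Now define

$$m_b(u_b)=\mu\Big(\sqrt{1+\|u_b\|^2}-6T^{3/2},\ \big((V_b^\top u_b)_j-4j\big)_{j=1}^T\Big),$$

$$\varphi(u,w)=\mu\big(m_1(u_1)+Q_2(w),\ m_2(u_2)+Q_1(w)\big).\tag{11}$$

The crossed indices in (11) are essential. A step in block $b$ lowers $m_b$ until its term has almost no weight, and $w_b$ is then left facing the cost $Q_b$. The two blocks thus minimize different costs in $w$, although they share one objective.

With or without truncation, $\varphi$ is convex and coercive. By the chain rule, its gradient is bounded and Lipschitz with absolute constants.

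*Lemma 5:* Every minimizer of $\varphi$ satisfies $\|u_b\|\le6T^{3/2}$ and $\|w\|\le9$. Moreover, $\varphi(0)\le0$, the minimum satisfies $-10T\le\varphi^*\le-4T$, and

$$m_b(u_b)\ge-3T\quad\Longrightarrow\quad\|\nabla m_b(u_b)\|\ge\frac1{11\sqrt T}.\tag{12}$$

*Proof:* We have $m_b(0)\le-7/2$, so $\varphi(0)\le0$ by (10). The bound on $u_b$ follows from $\varphi\ge m_b\ge\|u_b\|-6T^{3/2}$. For $\|w\|>9$, we have $\nabla_w\varphi=c_1\nabla\Omega\ne0$, which gives the bound on $w$.

At a minimizer, averaging the $T$ affine entries of $m_1$ gives $\varphi^*\ge-\|u_1\|/\sqrt T-4T\ge-10T$.

The point $\bar u_b=-4T\,V_b\mathbf 1$ has norm $4T^{3/2}$, and there all entries of $m_b$ are at most $-4T-4$. Hence $\varphi(\bar u,0)\le-4T$.

If $m_b(u_b)\ge-3T$, then $M:=m_b(u_b)-m_b(\bar u_b)\ge T$, and

$$\|u_b-\bar u_b\|\le M+10T^{3/2}\le11\sqrt T\,M.$$

Convexity of $m_b$ now gives (12). ∎

Let $\omega=\eta/(12T^{3/2})$. We call index $j$ *quiet in block $b$* at a point if

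$$|(V_b^\top u_b)_j|\le\omega\|u_b\|\quad\text{and}\quad|(W_b^\top w_b)_j|\le\omega\|w_b\|.$$

If $\omega\|u_b\|>1$, the first entry of $m_b$ is at least $\|u_b\|/2\ge\omega\|u_b\|$. If $\omega\|u_b\|\le1$, the affine entry of a quiet index $j$ is at least $-4j-1$. In either case,

$$j\text{ quiet in block }b\quad\Longrightarrow\quad m_b(u_b)\ge-4j-1.\tag{13}$$

*Lemma 6:* Let $t\ge0$ and $t+2<T$. Suppose that, at some point, all indices $j>t+2$ are quiet in block $b$ and all indices $j>t$ are quiet in block $b'$. Then truncating $V_b$ and $W_b$ at $t+2$ does not change $\varphi$ in a neighbourhood of that point.

*Proof:* If $\|w\|>9$, the functions $Q_1,Q_2$ do not involve the frames. Otherwise, the quiet entries of $W_1^\top w_1$ and $W_2^\top w_2$ have size at most $9\omega<\eta$, so $J$ sends them to zero in a neighbourhood. Thus $J(W_b^\top w_b)$ is unchanged by truncation, and so is $\Psi_{b'}$. By Lemma 3(ii), $\Psi_b$ uses only the first $t+2$ vectors of $W_b$, so it is unchanged too. Hence $Q_1$ and $Q_2$ are locally unchanged.

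Before and after truncation, the entries of $m_b$ with $j>t+2$ are at most $\omega\|u_b\|-4(t+3)$. If $\omega\|u_b\|>1$, they lie at least $12$ below the first entry and have no local effect.

Otherwise, by (13) for index $t+1$ in block $b'$, they are at most $m_{b'}-6$. If another entry of $m_b$ is at least $m_{b'}-4$, they again have no local effect. If not, then $m_b\le m_{b'}-7/2$ in both versions. By (10), both versions of $\varphi$ then equal $m_{b'}+Q_b$ locally. ∎

*Lemma 7:* Let $t+2\le T/2$, and suppose that all indices $j>t$ are quiet in both blocks at $(u,w)$. Then $\varphi(u,w)-\varphi^*\ge2T$. Moreover, there is a block $b$ such that every $(u^+,w^+)$ differing from $(u,w)$ only in block $b$ satisfies

$$\xi:=\max\big\{\|w^+-w\|,\ \|\nabla_{w_b}\varphi(u^+,w^+)\|,\ \sqrt T\,\|\nabla_{u_b}\varphi(u^+,w^+)\|\big\}\ge c_2:=\frac{c_1\eta}{24}.$$

*Proof:* By (13), $m_1,m_2\ge-2T$. With Lemma 5, this proves the first claim.

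Index $T$ is quiet, so Lemma 4 applies. Take the block $b$ that it provides. Let $\pi$ be the weight of $m_b+Q_{b'}$ in (11) at $(u^+,w^+)$. At this point,

$$\nabla_{u_b}\varphi=\pi\nabla m_b,\qquad\nabla_{w_b}\varphi=\pi\nabla_{w_b}Q_{b'}+(1-\pi)\nabla_{w_b}Q_b.$$

If $\pi>0$, then $m_b(u_b^+)\ge m_{b'}(u_{b'})-2\ge-3T$. The first identity and (12) therefore give $\pi\le11\xi$. The second identity gives $\|\nabla_{w_b}Q_b(w^+)\|\le\xi+2\pi\le23\xi$. Since $\nabla Q_b$ is $1$-Lipschitz,

$$c_1\eta\le\|\nabla_{w_b}Q_b(w)\|\le24\xi.\qquad∎$$

### C. Proof of Theorem 2

In case (b), put $\varepsilon=\Delta h$. In case (a), if $\varepsilon>LR^2$, increase $L$ to $\varepsilon/R^2$. This leaves the oracle unchanged and can only decrease $\mathcal G$. We may thus assume $0<\varepsilon\le LR^2$ in both cases.

*Step 1: the instance.* Let $P=\lfloor N/2\rfloor\ge N/3$ and $T=28\lceil K/N\rceil$, so that $28\le Th\le56$. For a small absolute $\kappa\in(0,1]$, set

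$$\rho^2=\frac{\varepsilon}{169PL},\qquad\sigma=\min\Big\{\frac\rho{\sqrt T},\ \frac R{13\sqrt P\,T^{3/2}}\Big\},\qquad\alpha=\kappa L\rho^2.$$

Group the blocks into $P$ pairs, leaving one block unused if $N$ is odd. Define

$$\psi(x)=\alpha\sum_{l=1}^P\varphi^l(u^l/\sigma,\ w^l/\rho),$$

where each $\varphi^l$ is a copy of (11) with its own frames. By Lemma 5, some minimizer satisfies

$$\|x^*\|^2\le P(72T^3\sigma^2+81\rho^2)\le R^2.$$

In case (b), $F(0)-F^*\le10TP\alpha\le\Delta$ for small $\kappa$.

In case (a), the hypothesis $LR^2h^2\le\varepsilon$ shows that $\sigma$ equals the second term of the minimum. Since $\rho\ge\sigma$, the gradient of each summand of $\psi$ is bounded by $C\alpha/\sigma$ and is $C\alpha/\sigma^2$-Lipschitz, with $C$ absolute. Hence (3) holds with $H_i=2C\alpha\sigma^{-1-\nu}$, and

$$\|(H_i)\|_q\le2C\kappa\,(N/P)^{(1-\nu)/2}(Th)^{3(1+\nu)/2}H\le H$$

for small $\kappa$. For $\nu=0$, the same calculation gives $\|\nabla\psi\|\le H$.

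*Step 2: a simulated oracle.* Draw all $4PT$ frame vectors independently and uniformly from the unit sphere of $\mathbb R^D$, where

$$D=\lceil16PT(2K+1)/\omega^2\rceil.$$

Fix the random seed of the method. Give each pair a counter $t$, initially $0$, and call its vectors with index $j>t$ *hidden*.

On a call to block $i$ of a pair with counter $t$, the simulated oracle raises the counter to $t+2$. It computes the block gradient and the step $d$ with the two frames of block $i$ truncated at $t+2$. It returns these together with the true values $\psi(x)$ and $\psi(x+U_id)$. Calls to an unused block are answered truthfully.

An untruncated frame enters (11) only through $V_b^\top u_b$ or $W_b^\top w_b$, because

$$\|w_b-W_bp\|^2=\|w_b\|^2-2\langle W_b^\top w_b,p\rangle+\|p\|^2.$$

Therefore the simulated gradient and step depend on a hidden vector only through its inner product with the corresponding component of $x$. The returned values may also depend on its inner product with that component of $x+U_id$.

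Fix one frame vector $v$ and condition on all the others. List the corresponding components $p_1,p_2,\dots$ of all query points, proximal points and the output produced while $v$ is hidden. There are at most $2K+1$ of them. Each depends on $v$ only through its inner products with the earlier ones.

Apply Gram–Schmidt to this list, padding if necessary, to obtain adaptively chosen orthonormal vectors $o_1,\dots,o_{2K+1}$. Given $\langle v,o_r\rangle$ for $r<s$, rotational invariance shows that the remaining component of $v$ is uniform on a sphere of radius at most $1$ in dimension $D-s+1$. Hence $\mathbb E\langle v,o_s\rangle^2\le2/D$.

By Markov's inequality, the projection of $v$ onto the span of the $p_s$ has norm greater than $\omega$ with probability at most $2(2K+1)/(D\omega^2)$. A union bound gives an event of probability at least $1/2$ on which

$$|\langle v,p_s\rangle|\le\omega\|p_s\|\quad\text{for every frame vector }v\text{ and every listed }p_s.\tag{14}$$

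*Step 3: the simulation is exact.* Assume (14), and consider a call to a pair whose counter is $t$. If $t+2\ge T$, nothing is truncated. Otherwise Lemma 6 applies at both $x$ and $x+U_id$. The simulated gradient is therefore correct. The simulated $d$ is a local minimizer of the true convex subproblem, and hence a global one. If $\lambda=0$, the two convex solution sets agree near $d$, so $d$ also has least norm. By induction, the true and simulated runs coincide.

*Step 4: the output.* The counters sum to at most $2K$. So at least $P/2$ pairs end with $t\le4K/P$, which implies $t+2\le T/2$. By (14), Lemma 7 applies to each of these pairs at $\hat x$. This gives

$$F(\hat x)-F^*\ge PT\alpha\ge\frac{\kappa\varepsilon}{169h}.$$

For such a pair, let $i$ be the block given by Lemma 7 and put $d=d_i(\hat x)$. Optimality in (4) reads

$$U_i^\top\nabla\psi(\hat x+U_id)=-Ld.$$

In the rescaled variables, the three quantities defining $\xi$ are at most $\|d\|/\rho$, $\rho L\|d\|/\alpha$ and $\sqrt T\sigma L\|d\|/\alpha$. Each is at most $\|d\|/(\kappa\rho)$. Thus $\|d\|\ge c_2\kappa\rho$, and

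$$\mathcal G(\hat x)\ge\mathcal R(\hat x)\ge\frac P2\cdot\frac L2(c_2\kappa\rho)^2=\frac{c_2^2\kappa^2}{676}\,\varepsilon.$$

These bounds hold with probability at least $1/2$ over the frames, for every seed. By averaging, some fixed choice of frames gives them with probability at least $1/2$ over the seed. ∎

### D. Consequences

*Corollary 1:* Let $N\ge2$, $\nu<1/3$ and $L,H,R>0$. Suppose $K/N$ is sufficiently large in terms of $\nu$ and $LR^{1-\nu}/H$. Over all dimensions, the best worst-case value of $\mathbb E[\mathcal G]$ after $K$ calls, and likewise of $\mathbb E[\mathcal R]$, is

$$\Theta\big(HR^{1+\nu}(N/K)^{3(1+\nu)/2}\big).$$

For $f=0$ and $L=0$, the same holds for $\mathcal G$ and every $\nu\in[0,1]$.

*Proof:* For $\nu<1/3$ and small $h$, we have $LR^2h^2\le\varepsilon\le LR^2$. For $L=0$, the first inequality always holds. Apply Theorem 2(a), and Theorem 1 with two calls per iteration. ∎

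For Lipschitz regularizers, reaching a small accuracy $\epsilon$ therefore takes

$$\Theta\big(N(HR/\epsilon)^{2/3}\big)$$

calls. Together with Theorem 1, the corollary also shows that a dimension-free rate $\mathcal O(1/K^2)$ is attainable exactly when $\nu\ge1/3$.

The hard instances are differentiable, so each of their coordinate-wise minimizers $x^\#$ is a global minimizer. Hence, for Lipschitz regularizers, no method satisfies $\mathbb E[F(x_K)-F(x^\#)]\le M/K^2$ with $M$ depending only on $N,L,H,R$. This excludes a uniform version of the rate conjectured in [5]. It does not address constants that depend on the individual instance.

Finally, the plain method does not attain the optimal rate, even in the plane. Take $f=0$, $L=1$, $\sigma=1/(2K+2)$ and

$$\psi(s,t)=\max\{(s+t)/2,\ s-\sigma,\ t-\sigma,\ -1\}.$$

This function is $1$-Lipschitz and is minimized at $(-1,-1)$. It is nondecreasing in $s$ and constant in $s$ for $s\le t-2\sigma$, and symmetrically in $t$. Each plain step therefore lowers $\min\{s,t\}$ by at most $2\sigma$.

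Starting from the origin, both coordinates stay at least $-1+2\sigma$ for $K$ steps. At each of these iterates, lowering the larger coordinate by $\sigma$ lowers $\psi$ by at least $\sigma/2$. So, for any order of coordinates and all $k\le K$,

$$\mathcal G(x_k)\ge\frac\sigma2-\frac{\sigma^2}2\ge\frac1{8(K+1)}.$$

## V. CONCLUSIONS

Random proximal coordinate descent can be accelerated on nonseparable convex problems. For Lipschitz regularizers, the optimal exponent for coordinate-wise stationarity is $3/2$. Exponent $2$ becomes attainable at Hölder regularity $1/3$, and exponent $1$ is optimal when no regularity bound is available.

The lower bounds use blocks of large dimension, so the optimal rate for blocks of size one remains open. So does the exact exponent when $L>0$ and $\nu>1/3$.
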